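# A Two-Term Singular Value Law for Jacobi Weighted Histopolation Matrices on Smooth Quasi-Uniform Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the second term of the singular value distribution of the $N\times N$ Jacobi weighted histopolation matrices, whose first term was found by Guessab, Nudo and Serra-Capizzano. We consider smooth quasi-uniform meshes satisfying a finite-order condition, which holds for all analytic ones. The result covers the unscaled matrices for $-1<\alpha,\beta<3/2$, and all $\alpha,\beta>-1$ when the rows are divided by the weight. For smooth compactly supported test functions, the second term is an explicit multiple of $\log N$ and the remainder is bounded. This term comes from the points where the ratio between the cell length and that of the cosine mesh crosses an odd integer, and a crossing of order $r$ has weight $1/(r+1)$. Under the same assumptions, the range of the symbol has a gap above zero. We count the singular values below each fixed level in this gap up to $o(\log N)$, and thus obtain the profile of their sharp decay. For unweighted histopolation on equispaced cells, the singular value at the index where the rearranged symbol drops to zero tends to $\sqrt{2-\sqrt2}$.

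## 1. Introduction

Histopolation reconstructs a polynomial from its averages over the cells of a mesh. The matrices $H_N$ of this problem for Jacobi weights were studied in [1, 2] by means of GLT theory [3]. In [2], Guessab, Nudo and Serra-Capizzano identified their singular value symbol and showed that, except for the cosine mesh, it vanishes on a set of normalized measure $\mu_0>0$. In their experiments, the singular values fall sharply near the index $(1-\mu_0)N$.

A distribution result cannot describe this fall, because it ignores any $o(N)$ singular values. For instance, in the unweighted equispaced case, the symbol takes no value between $0$ and $\sqrt2\sin1$. We ask how many singular values lie in such a gap, where they are, and which feature of the mesh produces them.

We answer these questions for smooth quasi-uniform meshes, under the finite-order and scaling assumptions of Section 2. The relevant feature is the ratio between the cell length and that of the cosine mesh at the same location. We obtain two results:

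- for smooth test functions, the distribution formula of [2] has a second term of order $\log N$ and a bounded remainder, and this term is a sum over the points where the ratio crosses $1,3,5,\dots$;
- every fixed nondegenerate compact subinterval of the gap contains a number of singular values asymptotic to an explicit positive multiple of $\log N$, determined by the crossings of $1$.

Logarithmic transition regions go back to the theorem of Landau and Widom on time and frequency limiting [4]. Widom [5] and Sobolev [6] treated variable symbols with one sharp cutoff in space and one in frequency, and spatial compressions of Schrödinger spectral projections are considered in [7, 8]. The integral in our second term is of the type introduced in [4, 5]. In those works, the logarithm comes from discontinuities that meet transversally. Here there is a single cutoff, the polynomial degree, and sampling folds it onto itself. The resulting curves may be tangent to any finite order, which changes the coefficient. Moreover, the symbol is unbounded both at low frequencies and at the endpoints. Potential theory gives the exponential rates of related Vandermonde and collocation matrices [9, 10], but does not resolve the fixed thresholds studied here. To the best of our knowledge, no second term was known for histopolation matrices.

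The proof uses the identities for two projections in [11], Widom's reduction of Hilbert-type matrices to convolution operators [12], and a trace inequality of Laptev and Safarov [13], applied as in Frank and Pushnitski [14]. The length scale attached to a tangency is familiar from semiclassical crossing problems [15].

Section 2 contains the setting and the main result. In Section 3, we represent a localized Gram matrix by two projections. Section 4 studies these projections where their discontinuities meet. In Section 5, we remove the localization and prove the main result. Section 6 treats the uniform mesh and an inverse problem, and Section 7 lists open questions.

## 2. Jacobi weighted histopolation matrices and the main result

Let $\alpha,\beta>-1$ and $\omega(x)=(1-x)^\alpha(1+x)^\beta$. We assume that
$$g\in C^\infty([0,1]),\qquad g(0)=-1,\qquad g(1)=1,\qquad g'>0\ \text{ on }[0,1]. \tag{2.1}$$
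For $i,j=1,\dots,N$, we set $I_i=[g(\frac{i-1}N),g(\frac iN)]$, $y_i=(i-\frac12)/N$ and $\eta_j=j/N$. With $p_j=P_j^{(\alpha+1,\beta+1)}$, the histopolation matrix of [2] is
$$[H_N]_{ij}=\frac1{|I_i|}\int_{I_i}p_{j-1}(x)\,\omega(x)\,dx .$$
We allow a row scaling $\widetilde H_N=\operatorname{diag}(d(y_i))H_N$, where $d$ is positive and smooth on $(0,1)$. The singular values of $\widetilde H_N$ are denoted by $\sigma_1\ge\dots\ge\sigma_N$. We define
$$\vartheta=\arccos g,\qquad q=-\vartheta'=\frac{g'}{\sqrt{1-g^2}},\qquad W=\frac{2^{\alpha+\beta+2}\,d^2\,\omega(g)}{(1-g^2)^{3/2}},\qquad f(x)=\frac{4\sin^2(x/2)}{x^3}.$$
The ratio mentioned in the introduction is $q/\pi$. By (2.1), $q\to\infty$ at both endpoints and $\int_0^1q=\pi$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega=(0,1)\times(\mathbb T\setminus\{0\})$. On $\Omega$, we set
$$\kappa(y,\theta)=W(y)\sum_{k\in\mathbb Z:\ |\theta+2k\pi|<q(y)}f(|\theta+2k\pi|).$$
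For $d=1$, this is the symbol of $\{H_NH_N^\top\}_N$ found in [2]. Its zero set has normalized measure $\mu_0=\int_0^1(1-q/\pi)_+\,dy$.

We call $t\in(0,1)$ a *contact point* if $q(t)\in\{\pi,3\pi,5\pi,\dots\}$, and we make two assumptions.

**(A)** At every contact point $t$, the function $q-q(t)$ has a zero of finite order $r_t$.

**(B)** $W(y)\to\infty$ as $y\to0$ and as $y\to1$.

Assumption (A) holds whenever $g$ is analytic. Assumption (B) holds for $d=1$ if $\alpha,\beta<3/2$, which includes the Legendre weight and the four Chebyshev weights. It holds for $d=1/\omega(g)$ and all $\alpha,\beta>-1$.

Let $\mathcal T$ be the set of contact points of odd order, which we call *crossings*. For a contact point $t$ and a function $F$, we put
$$a_t=\frac{4W(t)}{q(t)^3},\qquad b_t=\kappa(t,\pi),$$
$$\Delta_t(x)=F(a_t+b_t+a_tx)-2F(a_t+b_t)+F(a_t+b_t-a_tx),$$
$$\mathcal U_t(F)=\int_0^1\frac{\Delta_t(\sqrt\lambda)-\lambda\,\Delta_t(1)}{\lambda(1-\lambda)}\,d\lambda .$$

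**Theorem 2.1.** *Assume (2.1), (A) and (B). For every $F\in C_c^\infty(\mathbb R)$,*
$$\sum_{j=1}^NF(\sigma_j^2)=\frac N{2\pi}\iint_\Omega F(\kappa)\,dy\,d\theta+\frac{\log N}{2\pi^2}\sum_{t\in\mathcal T}\frac{\mathcal U_t(F)}{r_t+1}+O(1). \tag{2.2}$$

The proof is completed in Section 5. We first discuss the formula. For $0<|\theta|\le\pi$, either $|\theta|\ge q(y)$ and $\kappa(y,\theta)=0$, or
$$\kappa(y,\theta)\ge W(y)f(|\theta|)\ge\frac{4W(y)}{\pi^2|\theta|}. \tag{2.3}$$
Hence the sublevel sets of $\kappa$ are relatively compact in $\Omega$, and the sum over $\mathcal T$ has finitely many nonzero terms. It also follows that
$$\gamma^2=\inf\{\kappa(y,\theta):\kappa(y,\theta)>0\}$$
is positive. Thus the singular value symbol $\sqrt\kappa$ omits the interval $(0,\gamma)$. The singular values in this interval are governed by the finite nonempty set $\mathcal T_1=\{t\in\mathcal T:q(t)=\pi\}$.

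**Corollary 2.2.** *Under the assumptions of Theorem 2.1, for every fixed $\tau\in(0,\gamma)$,*
$$\#\{j:\sigma_j\le\tau\}=\mu_0N+\Theta(\tau)\log N+o(\log N),$$
*where*
$$\Theta(\tau)=\frac1{2\pi^2}\sum_{t\in\mathcal T_1}\frac1{r_t+1}\log\frac{\tau^2(2a_t-\tau^2)}{(a_t-\tau^2)^2}.$$
*Moreover, $\sigma_{j_N}\to\tau$ whenever $j_N=(1-\mu_0)N-\Theta(\tau)\log N+o(\log N)$.*

**Proof.** If $t\in\mathcal T\setminus\mathcal T_1$, then $b_t\ge\gamma^2$. If $t\in\mathcal T_1$, then $b_t=0$ and $a_t=\lim_{\theta\uparrow\pi}\kappa(t,\theta)\ge\gamma^2$.

Let $F$ equal $1$ near $0$ and vanish on $[\gamma^2,\infty)$. The first term of (2.2) is then $\mu_0N$. Only $\mathcal T_1$ contributes to the second, with $\Delta_t(x)=F(a_t(1-x))$ for $0\le x\le1$. For the indicator function of $[0,\tau^2]$, the integral $\mathcal U_t$ equals
$$-\int_0^{\lambda_0}\frac{d\lambda}{1-\lambda}+\int_{\lambda_0}^1\frac{d\lambda}\lambda=\log\frac{1-\lambda_0}{\lambda_0},\qquad \lambda_0=\Big(1-\frac{\tau^2}{a_t}\Big)^2 .$$
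Approximating this indicator on $[0,\infty)$ from above and from below by smooth functions proves the first claim. The second follows because $\Theta$ is strictly increasing. ∎

## 3. Asymptotic representation

From now on, $N$ is large and $C$ denotes constants independent of $N$. For two matrix sequences, we write $A\equiv B$ if the trace norm of $A-B$ is bounded. This holds if $A-B$ has spectral norm $O(N^{-1})$ or Frobenius norm $O(N^{-1/2})$, and in particular if its entries are $O(N^{-3/2})$. The relation is preserved under multiplication by *bounded* sequences, that is, sequences of bounded spectral norm.

**Lemma 3.1.**

*(a) If $k\in C^1([0,1]^2)$, then $[N^{-1}k(y_i,y_l)]_{i,l}\equiv0$.*

*(b) Let $0<\ell\le1$, and suppose that $|h(\nu)|+\nu|h'(\nu)|\le C\ell(1+\ell\nu)^{-2}$ for $\nu\ge1$. Then the trace norm of $[h(n+n')]_{n\ge1,\,n'\ge0}$ is bounded independently of $\ell$.*

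*(c) If $A,B$ are bounded Hermitian sequences and $AY\equiv YB$, then $F(A)Y\equiv YF(B)$ for every smooth $F$. The same holds for operators on Hilbert spaces.*

**Proof.** Consider a block with at most $L$ rows and columns, whose entries are bounded by $m$ and whose vertically adjacent entries differ by at most $m/L$. It is a rank-one matrix repeating its first row, plus the product of a summation matrix and the matrix of differences. The Frobenius norms of these two factors are at most $L$ and $m$, so the block has trace norm at most $2Lm$. This proves (a).

For (b), each set $2^k\le\max(n,n')<2^{k+1}$ consists of two rectangular blocks. The same estimate gives the bound $C\sum_k2^k\ell(1+2^k\ell)^{-2}=O(1)$.

For (c), we may assume that $F$ has compact support, and we integrate the identity
$$e^{\mathrm i\xi A}Y-Ye^{\mathrm i\xi B}=\mathrm i\int_0^\xi e^{\mathrm i\xi'A}(AY-YB)e^{\mathrm i(\xi-\xi')B}\,d\xi' \tag{3.1}$$
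against the Fourier transform of $F$. ∎

We use the Fourier basis $e_n=N^{-1/2}(e^{2\pi\mathrm iny_i})_i$, $-N/2<n\le N/2$. A function of $y$ is identified with the diagonal matrix of its values at the points $y_i$. A function of $\theta$ is identified with the matrix that multiplies $e_n$ by its value at the frequency $2\pi n/N$. Thus $T=e^{-\mathrm i\theta}$ is the cyclic shift, and $X=e^{2\pi\mathrm iy}$ shifts the Fourier basis.

For a smooth periodic function $s(y,\theta)=\sum_ks_k(y)e^{-\mathrm ik\theta}=\sum_{n,k}s_{nk}e^{2\pi\mathrm iny-\mathrm ik\theta}$, we set
$$\operatorname{Op}(s)=\sum_ks_k(y)T^k=\sum_{n,k}s_{nk}X^nT^k .$$
This is a bounded sequence. A *test symbol* is an element of $C_c^\infty((0,1)\times\mathbb T)$. For real $s$, functions of $\operatorname{Op}(s)$ are understood as functions of its Hermitian part.

Let $E$ be the orthogonal projection onto the span of the $e_n$ with $n\le0$. We define
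$$U=e^{-\mathrm iN\vartheta(y)},\qquad P=UEU^*,\qquad R=U^*EU .$$
We denote by $1_P$ and $1_R$ the indicator functions of the sets where $\theta-q(y)$ and $\theta+q(y)$, respectively, belong to $(-\pi,0)$ modulo $2\pi$. The complex conjugate $\overline E$ differs from $1-E$ by a matrix of rank at most two, so $\overline P\equiv1-R$.

**Lemma 3.2.** *Let $s$ be a test symbol, $S=\operatorname{Op}(s)$, and let $s'$ be smooth and periodic. Let $u=u_N(y)$ be bounded and of bounded variation, uniformly in $N$.*

*(a) We have $S\operatorname{Op}(s')\equiv\operatorname{Op}(s')S\equiv\operatorname{Op}(ss')$, $S^*\equiv\operatorname{Op}(\bar s)$ and $U^{\mp1}SU^{\pm1}\equiv\operatorname{Op}(s(y,\theta\pm q(y)))$. If $s$ is real and $F$ is smooth, then $F(S)\equiv\operatorname{Op}(F\circ s)$.*

*(b) We have $[S,P]\equiv[S,R]\equiv[S,u]\equiv0$.*

*(c) We have*
$$\operatorname{tr}(uSP)=\frac1{2\pi}\sum_iu(y_i)\int_{\mathbb T}(s1_P)(y_i,\theta)\,d\theta+O(1).$$
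*If $s$ vanishes near the jumps of $1_P$, then $SP\equiv\operatorname{Op}(s1_P)$. The same statements hold with $R$ or the identity in place of $P$.*

**Proof.** The first three relations in (a) hold with errors $O(N^{-1})$ in spectral norm, controlled by finitely many derivatives of the symbols. This follows term by term from $XT=e^{2\pi\mathrm i/N}TX$ and from
$$e^{\mathrm iN(\vartheta(y_i)-\vartheta(y_{i-k}))}=e^{-\mathrm ikq(y_i)}+O(k^2/N),$$
valid for $y_i$ in a compact subset of $(0,1)$, with indices taken modulo $N$. The product rule shows that the $\xi$-derivative of $e^{-\mathrm i\xi S}\operatorname{Op}(e^{\mathrm i\xi s})$ has norm $O((1+|\xi|)^C/N)$. Fourier inversion gives the last relation.

For (b), $[X^n,E]$ has rank at most $2|n|$, and $[T^k,u]$ has trace norm $O(|k|)$. We sum these bounds and use (a).

For (c), conjugation by $U$ replaces $P$ by $E$. The claims then follow from
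$$[\operatorname{Op}(s)E]_{il}=\frac1N\sum_{0\le n<N/2}s(y_i,-2\pi n/N)\,e^{-2\pi\mathrm in(y_i-y_l)}, \tag{3.2}$$
whose diagonal entries are Riemann sums with error $O(N^{-1})$. ∎

We now refine the GLT description of the Gram matrix to an identity modulo bounded trace norm. Let $\mathcal C_\pm$ be the curves $\theta=\pm q(y)$ in $(0,1)\times\mathbb T$.

**Lemma 3.3.** *Let $\zeta\in C_c^\infty(0,1)$ and $\psi\in C^\infty([0,1])$ be real, with $\psi=0$ near $0$ and $\psi(1)=1$. Identify $\psi$ with $\operatorname{diag}(\psi(\eta_j))$, and set $M=\zeta\widetilde H_N\psi^2\widetilde H_N^\top\zeta$. There are real test symbols $m_0,m_+,m_-$ such that*
$$M\equiv\operatorname{Op}(m_0)+\operatorname{Op}(m_+)P+\operatorname{Op}(m_-)(1-R). \tag{3.3}$$
*The function $m_\pm$ is supported where $|\theta\mp q|<\pi/2$ modulo $2\pi$, and equals $\zeta^2Wf(q)$ on $\mathcal C_\pm$. Outside $\mathcal C_+\cup\mathcal C_-$,*
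$$m_0+m_+1_P+m_-(1-1_R)=\zeta^2W\sum_{0<|\theta+2k\pi|<q}\psi^2\Big(\frac{|\theta+2k\pi|}q\Big)f(|\theta+2k\pi|). \tag{3.4}$$

**Proof.** By [2, Lemma 3.1], uniformly for $y_i$ in a compact subset of $(0,1)$ and $\eta_j$ bounded away from zero,
$$[\widetilde H_N]_{ij}=\Big(\frac{2W(y_i)}{\pi N\eta_j}\Big)^{1/2}\frac{\sin(\eta_jq(y_i)/2)}{\eta_jq(y_i)/2}\cos\big(j\vartheta(y_i)+\phi(y_i)\big)+O(N^{-3/2}),$$
where $\phi=\frac{\alpha+\beta+1}2\vartheta-\frac{2\alpha+3}4\pi$. Hence $\zeta\widetilde H_N\psi\equiv\frac12(Z+\overline Z)$, with
$$Z_{ij}=N^{-1/2}A(y_i,\eta_j)e^{-\mathrm ij\vartheta(y_i)},\qquad \frac\pi{2q}|A|^2=\zeta^2\psi^2Wf(\eta q).$$
Here $A$ is smooth, and we extend it by zero to $\eta\le0$.

For $c\in C_c^\infty([0,\infty))$ and $\lambda$ in a compact subset of $(-2\pi,2\pi)$, we have
$$\frac1N\sum_{n\ge0}c\Big(\frac nN\Big)e^{\mathrm in\lambda}=\int_0^\infty c(x)e^{\mathrm iN\lambda x}dx+\frac{c(0)}N\Big(\frac1{1-e^{\mathrm i\lambda}}+\frac1{\mathrm i\lambda}\Big)+O(N^{-2}). \tag{3.5}$$
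This is the Poisson formula, with two integrations by parts in the terms of nonzero index. The expression in parentheses is smooth in $\lambda$. In each application below, the last two terms therefore give matrices $\equiv0$, by Lemma 3.1(a).

With $n=N-j$, the entries of $U^*ZZ^\top U^*$ have the form (3.5), where $\lambda=\vartheta(y_i)+\vartheta(y_l)$ stays in a compact subset of $(0,2\pi)$. The integral is $\mathrm ic(0)/(N\lambda)+O(N^{-2})$, and so $ZZ^\top\equiv0$.

For $U^*ZZ^*U$, we have $\lambda=\vartheta(y_i)-\vartheta(y_l)$. Let $\hat q(y,y')=-(\vartheta(y)-\vartheta(y'))/(y-y')$, which is smooth and positive. Then $U^*ZZ^*U\equiv\mathcal I[c]$, where
$$\mathcal I[c]_{il}=\frac1{2\pi}\int_0^\infty c(y_i,y_l,\xi)e^{-\mathrm i(i-l)\xi}d\xi,\qquad c=\frac{2\pi}{\hat q}A\Big(y,1-\frac\xi{\hat q}\Big)\overline{A\Big(y',1-\frac\xi{\hat q}\Big)} .$$
We write $c=c_0(y,\xi)+(y-y')c_1(y,y',\xi)$, with $c_0(y,\xi)=c(y,y,\xi)$. Integration by parts shows that the second summand contributes the entries
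$$\frac{c_1(y_i,y_l,0)}{2\pi\mathrm iN}+O\Big(\frac1{N(1+|i-l|)}\Big).$$
The first part is covered by Lemma 3.1(a), and the second has Frobenius norm $O(N^{-1/2})$. Thus $\mathcal I[c]\equiv\mathcal I[c_0]$.

We split $c_0$ smoothly into a part supported in $\xi>\pi/4$ and a part supported in $\xi<\pi/2$. Up to $O(N^{-\infty})$, the first gives $\operatorname{Op}(s_0)$, where $s_0$ is its periodization in $\theta=-\xi$. By (3.2) and (3.5), the second gives a matrix $\equiv\operatorname{Op}(s_1)E$, where $s_1$ is any real smooth extension of it to $\theta>0$ supported in $|\theta|<\pi/2$.

Finally, we conjugate by $U$. This shows that $Z$ is bounded, and hence $M\equiv\frac14(ZZ^*+\overline{ZZ^*})$. Since $\overline P\equiv1-R$ and $\frac14c_0(y,q-\eta q)=\zeta^2\psi^2Wf(\eta q)$, the claims follow. ∎

## 4. Two projections near a contact point

Let $\mathfrak A$ be the $*$-algebra of bounded sequences that commute modulo $\equiv$ with $\operatorname{Op}(s)$ for every test symbol $s$. It contains $P$, $R$, all $\operatorname{Op}(s')$ and the diagonal matrices of Lemma 3.2. By Lemma 3.1(c), it contains the smooth functions of its Hermitian elements.

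Given an open set $\mathcal O$ and $A,B\in\mathfrak A$, we write $A\sim B$ if $(A-B)S\equiv0$ whenever $S=\operatorname{Op}(s)$ and $s$ is a test symbol supported in $\mathcal O$. This relation is compatible with products and adjoints. Lemma 3.1(c) holds for it, as is seen by replacing $Y$ with $YS$. Moreover,
$$\operatorname{tr}(S[A,B])=\operatorname{tr}([S,A]B)=O(1),\qquad A,B\in\mathfrak A. \tag{4.1}$$

Inside $\Omega$, the curves $\mathcal C_+$ and $\mathcal C_-$ meet exactly at the points $z=(t,\pi)$ for which $t$ is a contact point. We fix such a point, of order $r$, and set
$$\ell=N^{-1/(r+1)}\ge N^{-1/2}.$$
In this section, $\mathcal O$ is a small neighborhood of $z$. We fix a smooth real function $\chi(\theta)$, supported in $|\theta|\le\pi/4$ and equal to $1$ near $0$, and we require $\chi(\theta\pm q(y))=1$ on $\mathcal O$.

We next define a smoothed indicator $u$ of the side where $q>q(t)$. If $r$ is even, we take $u=1$ when $q\ge q(t)$ near $t$, and $u=0$ otherwise. If $r$ is odd, we fix a smooth $u_0$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Near $t$, we set $u(y)=u_0(\pm(y-t)/\ell)$, with the sign of $q^{(r)}(t)$. Away from $t$, we extend $u$ to a smooth real $1$-periodic function, independently of $N$. In both cases, $v=1-u$.

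**Lemma 4.1.** *If $\mathcal O$ is small enough, then*
$$(1-P)uR\sim0,\qquad Pv(1-R)\sim0,\qquad uvP\sim Puv\sim uvR\sim Ruv. \tag{4.2}$$

**Proof.** Let $\Psi(y)=-2\vartheta(y)-2q(t)y$, so that
$$\Psi'(y)=2(q(y)-q(t))=(y-t)^r\Psi_1(y),\qquad\Psi_1(t)\ne0 .$$
Since $q(t)$ is an odd multiple of $\pi$, we have $(U^*)^2=-e^{-\mathrm iN\Psi}$. Choose a cutoff $\zeta$ equal to $1$ near $t$, supported in an interval where $|\Psi'|\le1$, $\Psi_1\ne0$ and $u$ has its local form. We take $\mathcal O$ inside $\{\zeta=1\}$. Then $\zeta\sim U\chi U^*\sim U^*\chi U\sim1$, and therefore
$$(1-P)uR\sim-U\big[\chi(1-E)\,w\,E\chi\big]U,\qquad w=\zeta ue^{-\mathrm iN\Psi}.$$

By the Poisson formula, the relevant entries of $w$ in the Fourier basis are
$$\langle we_{-n'},e_n\rangle=\sum_k(-1)^k\hat w(\nu+kN),\qquad \nu=n+n'\in[1,N/4],$$
where $\hat w(\nu)=\int w(y)e^{-2\pi\mathrm i\nu y}dy$. The terms with $k\ne0$ have total size $O(N^{-\infty})$, since each integration by parts gains a factor $O((|k|N\ell)^{-1})$. The remaining term is $e^{-2\pi\mathrm i\nu t}\ell\,h_0(\ell\nu)$, with
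$$h_0(\xi)=\int(\zeta u)(t+\ell x)\,e^{-\mathrm i(N\Psi(t+\ell x)+2\pi\xi x)}dx .$$
Since $N\ell^{r+1}=1$, the phase has derivative $x^r\Psi_1(t+\ell x)+2\pi\xi$.

We claim that $|h_0(\xi)|+|h_0'(\xi)|\le C(1+\xi)^{-3}$ for $\xi\ge0$. Split the integral smoothly into the regions $|x|\le3$ and $|x|\ge2$. The first part is the Fourier transform of a bounded family in $C_c^\infty$. On the support of the second, the choice of $u$ makes the derivative of the phase at least $C^{-1}(|x|^r+\xi)$. Each differentiation of the amplitude, or of the reciprocal of this derivative, gains $O(|x|^{-1})$, because $|x|\le1/\ell$. Three integrations by parts prove the claim. Lemma 3.1(b) now gives the first relation. The second is obtained by reversing the signs of $\xi$ and $\Psi'$.

Near $t$, the function $uv$ is supported in $|x|\le1$, so both arguments apply to it. Hence $uvR\sim PuvR\sim Puv$. The same argument without the phase gives $uvP\sim PuvP\sim Puv$. Taking adjoints completes the proof. ∎

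**Lemma 4.2.** *Let $r$ be odd and $K_0=[u,E]$.*

*(a) If the test symbol $s$ is supported where $\chi=1$, then $K_0\operatorname{Op}(s)\equiv s(t,0)\,\chi K_0$.*

*(b) If $\varphi$ is smooth and $\varphi(0)=0$, then*
$$\operatorname{tr}\big(\chi\,\varphi(K_0K_0^*)\big)=\frac{\log(1/\ell)}{2\pi^2}\int_0^1\frac{\varphi(\lambda(1-\lambda))}{\lambda(1-\lambda)}\,d\lambda+O(1).$$

**Proof.** The derivative $u'$ is the sum of a bump of width $\ell$ and mass $\pm1$ and of a fixed smooth function. Hence, for $\nu\ne0$,
$$\hat u(\nu)=\pm e^{-2\pi\mathrm i\nu t}\,\frac{\varrho(\ell\nu)+\varrho_1(\nu)}{2\pi\mathrm i\nu}, \tag{4.3}$$
where $\varrho,\varrho_1$ are fixed Schwartz functions and $\varrho(0)=1$. Up to $O(N^{-\infty})$, the matrix of $K_0$ in the Fourier basis is therefore the direct sum of two blocks, located within $N^{2/3}$ indices of the two jumps of $E$. Multiplication by $\chi$, on either side, selects the block at frequency $0$, namely
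$$\begin{pmatrix}0&\Gamma\\-\Gamma^*&0\end{pmatrix},\qquad\Gamma=[\hat u(n+n')]_{n\ge1,\,n'\ge0}.$$

(a) Put $u_1=u\cdot(X-e^{2\pi\mathrm it})$. Apart from a unimodular exponential factor, the Fourier coefficients of $u_1$ are first differences of the fraction in (4.3). They are $O(\nu^{-2})$, with derivative $O(|\nu|^{-3})$. Lemma 3.1(b), with $\ell=1$, gives
$$K_0(X-e^{2\pi\mathrm it})=[u_1,E]-u[X,E]\equiv0 .$$
Next, the entries of $K_0\chi(T-1)$ in the two Hankel blocks are $O(N^{-1}(1+\ell(n+n'))^{-3})$. Their moduli have sum $O(N^{-1}\ell^{-2})=O(1)$. By telescoping, $K_0X^nT^k\chi-e^{2\pi\mathrm int}K_0\chi$ has trace norm $O(|n|+|k|)$. Since $\operatorname{Op}(s)=\operatorname{Op}(s)\chi$, summation proves (a).

(b) By (4.3) and Lemma 3.1(b), after removing diagonal unitary factors,
$$\Gamma\equiv\Gamma_\ell=\Big[\frac{e^{-\ell(n+n')}}{2\pi(n+n')}\Big]_{n\ge1,\,n'\ge0}.$$
The trace in (b) is thus $2\operatorname{tr}\varphi(\Gamma_\ell^2)+O(1)$.

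The matrix $\Gamma_\ell$ is the Gram matrix of the monomials in $L^2((0,e^{-\ell}),dx/2\pi)$. Its nonzero eigenvalues are therefore those of the kernel $1/(2\pi(1-xx'))$ on $(0,e^{-\ell})$. The substitution $x=\tanh(\varsigma/2)$ turns this operator into $\Pi A\Pi$. Here $A$ is the convolution with $1/(4\pi\cosh(\varsigma/2))$ on $\mathbb R$, and $\Pi$ is the projection onto $L^2(0,L)$, with $L=\log\coth(\ell/2)=\log(1/\ell)+O(1)$. The Fourier multiplier of $A$ is $1/(2\cosh\pi\xi)$.

For a bounded self-adjoint $A$ with $\Pi A$ Hilbert–Schmidt, and a smooth $F$ with $F(0)=0$, the inequality of [13] states that
$$\big|\operatorname{tr}\big(\Pi F(A)\Pi-F(\Pi A\Pi)\big)\big|\le\tfrac12\max_{|x|\le\|A\|}|F''(x)|\;\|\Pi A(1-\Pi)\|_{\rm HS}^2 .$$
In our case, the right-hand side is bounded, since the kernel decays exponentially. Hence
$$\operatorname{tr}\varphi(\Gamma_\ell^2)=\frac L{2\pi}\int_{\mathbb R}\varphi\Big(\frac1{4\cosh^2\pi\xi}\Big)d\xi+O(1).$$
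The substitution $\lambda=(1+e^{2\pi\xi})^{-1}$ gives (b). ∎

**Proposition 4.3.** *Let $M$ be as in Lemma 3.3, with $\zeta=1$ near $t$, and suppose that the right-hand side of (3.4) equals $\kappa$ on $\mathcal O$. Let $F$ be smooth and $S=\operatorname{Op}(s)$, with $s$ supported in $\mathcal O$. If $r$ is odd, then*
$$\operatorname{tr}(SF(M))=\frac N{2\pi}\iint sF(\kappa)+s(z)\frac{\log N}{2\pi^2(r+1)}\,\mathcal U_t(F)+O(1).$$
*If $r$ is even, the same formula holds without the logarithmic term.*

**Proof.** We write $a=a_t$ and $b=b_t$. Lemma 3.3 gives $m_\pm(z)=a$. Letting $\theta\uparrow\pi$ at $y=t$ in (3.4) gives $m_0(z)=b$.

*Step 1: the product and the commutator.* By (4.2) and its adjoint,
$$PR\sim uR+Pv,\qquad RP\sim Ru+vP. \tag{4.4}$$
Consequently,
$$J:=[P,R]\sim K+K',\qquad K=[u,P]=UK_0U^*,\qquad K'=[u,R]=U^*K_0U .$$
If $r$ is even, then $J\sim0$. If $r$ is odd, Lemmas 3.2(a) and 4.2(a) give
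$$KS\equiv s(z)\,U\chi K_0U^*,\qquad K'S\equiv s(z)\,U^*\chi K_0U. \tag{4.5}$$
In both cases,
$$J\operatorname{Op}(c)\sim c(z)J\quad\text{for every test symbol }c. \tag{4.6}$$

On $\mathcal O$, the product $1_P1_R$ equals $1_R$ where $q>q(t)$, and $1_P$ where $q<q(t)$. It thus differs from $u1_R+v1_P$ only for $|y-t|\le\ell$, on a $\theta$-interval of length $O(\ell^r)$. Since $N\ell^{r+1}=1$, (4.4) and Lemma 3.2(c) yield
$$\operatorname{tr}(SPR)=\frac N{2\pi}\iint s\,1_P1_R+O(1). \tag{4.7}$$
Here the Riemann sum in $y$ also has a bounded error, because $\int s1_P1_R\,d\theta$ is Lipschitz. By linearity, the analogue of (4.7) holds for each of the four products $Y=Y_1Y_2$, with $Y_1\in\{P,1-P\}$ and $Y_2\in\{R,1-R\}$.

*Step 2: freezing the coefficients.* We set
$$D=P-R,\qquad B=1-P-R,\qquad M_0=a+b+aD .$$
Direct multiplication shows that $D^2$ commutes with $P$ and $R$, and that
$$D^2+B^2=1,\qquad J=BD=-DB,\qquad JJ^*=D^2B^2,\qquad D-D^3=[PR,RP]. \tag{4.8}$$

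For each product $Y$, let $m_Y$ be $m_0$, plus $m_+$ if $Y_1=P$, plus $m_-$ if $Y_2=1-R$. By (3.3) and (4.6),
$$MY-Y\operatorname{Op}(m_Y)\sim\pm\operatorname{Op}(m_-)JY_2\sim\pm aJY_2=M_0Y-m_Y(z)Y .$$
Moreover, $MJ\sim M_0J=J(a+b-aD)$. From (3.1) and (4.6), we obtain
$$e^{\mathrm i\xi M}J\sim e^{\mathrm i\xi M_0}J,\qquad JY_2\,e^{\mathrm i\xi\operatorname{Op}(m_Y)}\sim e^{\mathrm i\xi m_Y(z)}JY_2,$$
with trace norm bounds polynomial in $|\xi|$. Hence the right-hand sides of (3.1) for the pairs $(M,\operatorname{Op}(m_Y))$ and $(M_0,m_Y(z))$ agree modulo $\sim$, again with polynomial bounds. Fourier inversion gives
$$F(M)Y-Y\operatorname{Op}(F\circ m_Y)\sim F(M_0)Y-F(m_Y(z))Y. \tag{4.9}$$

Let $F_1(x)=F(a+b+ax)$, and let $F_2$ be its quadratic interpolant at $-1,0,1$. We have
$$P(1-R)=\tfrac12(D^2+D-J),\qquad(1-P)R=\tfrac12(D^2-D-J),$$
so $\sum_YF(m_Y(z))Y$ equals $F_2(D)$ plus a multiple of $J$. We sum (4.9) over $Y$, multiply by $S$ and take traces. By (4.1) and (4.7),
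$$\operatorname{tr}(SF(M))=\frac N{2\pi}\iint sF(\kappa)+\operatorname{tr}\big(S(F_1-F_2)(D)\big)+O(1). \tag{4.10}$$

A smooth even function is a smooth function of $x^2$ [16]. We can therefore write
$$F_1(x)-F_2(x)=(x-x^3)h_1(x^2)+x^2(1-x^2)h(x^2),$$
with $h_1,h$ smooth. Comparing even parts gives $2\int_0^1h=\mathcal U_t(F)$. By (4.8), the first summand produces the commutator $[PR,RP\,h_1(D^2)]$, which contributes $O(1)$. The last trace in (4.10) is thus $\operatorname{tr}(Sh(D^2)JJ^*)+O(1)$. This proves the result for even $r$.

*Step 3: the logarithmic term.* Let $r$ be odd. We have $PK=K(1-P)$. By (4.2) and (4.4), we also have $uK-Kv=-[uv,P]\sim0$ and
$$RK=RuP-RPu\sim Ruv-vPu\sim vK\sim Ku .$$
It follows that
$$K'K=uRK-RuK\sim uvK-vKv\sim0 .$$
Since $K$ and $K'$ are skew-Hermitian, $JJ^*\sim KK^*+K'K'^*$.

The relations (4.2) are invariant under the exchange of $(P,u)$ with $(R,v)$. The preceding identities and their images under this exchange give
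$$DK\sim K(v-P),\qquad BK\sim K(P-u),\qquad DK'\sim K'(R-u),\qquad BK'\sim K'(R-v).$$
By Lemma 3.1(c) and (4.5), both $\operatorname{tr}(Sh(D^2)JJ^*)$ and $\operatorname{tr}(Sh(B^2)JJ^*)$ are therefore equal to
$$s(z)\operatorname{tr}\Big(\chi K_0\big[h((E-v)^2)+h((E-u)^2)\big]K_0^*\Big)+O(1).$$

As $B^2=1-D^2$, we may replace $h(\lambda)$ by $\frac12(h(\lambda)+h(1-\lambda))$. By [16], this function has the form $\varphi_1(\lambda(1-\lambda))$ with $\varphi_1$ smooth. With $\varphi(x)=x\varphi_1(x)$, the trace becomes $\operatorname{tr}(S\varphi(JJ^*))$. Since $JJ^*K\sim KK^*K$, and similarly for $K'$, Lemma 3.1(c) gives
$$\varphi(JJ^*)\sim\varphi(KK^*)+\varphi(K'K'^*).$$
By (4.5) and Lemma 4.2(b), each of these two terms contributes $s(z)\frac{\log(1/\ell)}{2\pi^2}\int_0^1h+O(1)$. The result follows from $\log(1/\ell)=(\log N)/(r+1)$. ∎

## 5. The Gram sequence

It remains to control the rows near the endpoints and the columns of low degree. Discarding $\varepsilon N$ of them, as one can for the first term, would produce an error much larger than $\log N$. We use the Jacobi differential equation instead.

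Let $\widehat H$ be $\widetilde H_N$ with its first and last rows replaced by zero. Writing $W_i=W(y_i)$ and $q_i=q(y_i)$, we set
$$G=\widehat H\widehat H^\top+\operatorname{diag}(W_1,0,\dots,0,W_N),\qquad V=(G+1)^{-1}.$$
Every $F\in C_c^\infty(\mathbb R)$ satisfies $F(x)=\widetilde F(1/(1+x))$ for $x\ge0$, where $\widetilde F$ is smooth and vanishes near $0$. The matrices $V$ and $(\widetilde H_N\widetilde H_N^\top+1)^{-1}$ are bounded and differ by rank at most four. Lemma 3.1(c) gives
$$F(\widetilde H_N\widetilde H_N^\top)\equiv F(G)=\widetilde F(V). \tag{5.1}$$

Let $\mathcal H=L^2((-1,1),(1-x^2)\omega\,dx)$. We recall from [17, Ch. IV] that the $p_j$ form an orthogonal basis of $\mathcal H$, with
$$\|p_j\|^2=\frac{2^{\alpha+\beta+2}}{j+1}+O(j^{-2}),$$
and that $-((1-x^2)^2\omega p_j')'=j(j+\alpha+\beta+3)(1-x^2)\omega p_j$. Define $\Lambda p_j=(j+1)p_j$. Bessel's inequality for the orthogonal system $\sqrt{1-x^2}\,p_j'$ gives, for Lipschitz $\varphi$,
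$$\|\Lambda\varphi\|^2\le C\big(\|\varphi\|^2+\|\sqrt{1-x^2}\,\varphi'\|^2\big). \tag{5.2}$$

In this section, $v$ denotes a vector of $\mathbb R^N$ and $\sum'$ a sum over $2\le i\le N-1$. We set
$$\Phi v=\sum\nolimits'v_i\,\frac{d(y_i)}{|I_i|}\,\frac{1_{I_i}(x)}{1-x^2},\qquad\text{so that}\qquad(\widehat H^\top v)_{j+1}=\langle\Phi v,p_j\rangle .$$
By (2.1), $|I_i|\asymp N^{-1}$, and on these cells $1\pm x\asymp1\pm g(y_i)$. Therefore
$$\|\Phi v\|^2\asymp N\sum\nolimits'\frac{W_i}{q_i}v_i^2. \tag{5.3}$$

**Lemma 5.1.** *Assume (2.1), and let $\mathcal E(v)=\langle(G+1)v,v\rangle$.*

*(a) We have $\sum_iW_iv_i^2+\|\Lambda^{-1/2}\Phi v\|^2\le C\,\mathcal E(v)$.*

*(b) Assume also (B). For every $\delta>0$, there are smooth functions $\zeta(y)$ and $\chi_0(\theta)$ with values in $[0,1]$, whose product has compact support in $\Omega$, such that $Q=1-\zeta\chi_0\zeta$ satisfies $Q\le\delta(G+1)$ for large $N$.*

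**Proof.** (a) Let $\varphi_i$ be the tent function on $I_i$, normalized in $\mathcal H$, and let $\mathcal Vw=\sum'w_i\varphi_i$. The map $\mathcal V$ is an isometry. With $\lambda_i=N/q_i\ge C^{-1}$, inequality (5.2) gives
$$(\mathcal V^*\Lambda\mathcal V)^2\le(\Lambda\mathcal V)^*(\Lambda\mathcal V)\le C\operatorname{diag}(\lambda_i^2).$$
The square root is operator monotone, so $\mathcal V^*\Lambda\mathcal V\le C\operatorname{diag}(\lambda_i)$.

We have $\langle\Phi v,\varphi_i\rangle=c_iv_i$, with $c_i^2\asymp\lambda_iW_i$. Taking $w_i=c_iv_i/\lambda_i$ in the inequality $\langle\Phi v,\mathcal Vw\rangle\le\|\Lambda^{-1/2}\Phi v\|\,\|\Lambda^{1/2}\mathcal Vw\|$, we obtain the first estimate in
$$C^{-1}\sum\nolimits'W_iv_i^2\le\|\Lambda^{-1/2}\Phi v\|^2\le C\|\widehat H^\top v\|^2+N^{-1}\|\Phi v\|^2 .$$
The second follows by separating the degrees $j<N$ and $j\ge N$.

Since $q\to\infty$ at the endpoints and $W$ is locally bounded, (5.3) bounds the last term by $\varepsilon\sum'W_iv_i^2+C_\varepsilon\|v\|^2$ for every $\varepsilon>0$. We absorb the first of these quantities. The indices $1$ and $N$ are covered by the definition of $G$, and (a) follows.

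(b) By (a) and (B), we can choose $\zeta\in C_c^\infty(0,1)$ with $1-\zeta^2\le\frac\delta2(G+1)$. Let $\chi_0$ be even, zero near $0$, and equal to $1$ for $\theta_0\le|\theta|\le\pi$. The constants below depend on $\zeta$, but not on $\theta_0$.

The vector $w=\zeta(1-\chi_0)\zeta v$ satisfies $\|w\|\le\|v\|$ and $\|(1-T)w\|\le C\varepsilon\|v\|$, where $\varepsilon=\theta_0+N^{-1}$. Let $\varphi$ be the piecewise linear function with values $w_i/(d(y_i)\omega(g(y_i)))$ at the points $g(y_i)$, and zero near $\pm1$. Its support lies in a fixed compact subset of $(-1,1)$. Using (5.2), we get
$$\|\varphi\|\le CN^{-1/2}\|v\|,\qquad\|\Lambda\varphi\|\le CN^{1/2}\varepsilon\|v\|,\qquad|\langle\Phi v,\varphi\rangle-\langle v,w\rangle|\le C\varepsilon\|v\|^2 .$$
Thus $\|\Lambda^{1/2}\varphi\|^2\le C\varepsilon\|v\|^2$, and (a) gives $\langle v,w\rangle\le C\sqrt\varepsilon\,\mathcal E(v)$. Since $Q=1-\zeta^2+\zeta(1-\chi_0)\zeta$, it suffices to take $\theta_0$ small. ∎

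**Lemma 5.2.** *Assume (2.1), and let $\mathcal K\subset\Omega$ be compact. There is a sequence $M$ as in Lemma 3.3 such that $\zeta=1$ and the right-hand side of (3.4) equals $\kappa$ near $\mathcal K$, and such that*
$$VS\equiv S(M+1)^{-1}\equiv SV$$
*for every $S=\operatorname{Op}(s)$ with $s$ supported in $\mathcal K$.*

**Proof.** Choose cutoffs $\zeta_0,\zeta\in C_c^\infty(0,1)$, with $\zeta_0=1$ near the projection of $\mathcal K$ and $\zeta=1$ near the support of $\zeta_0$. Then $S=\zeta_0S$. Let $\theta_1>0$ be such that $\mathcal K$ does not meet $\{|\theta|\le\theta_1\}$. Choose $\eta_0\in(0,1)$ with $\eta_0q\le\theta_1/4$ on the support of $\zeta$, and take $\psi=1$ on $[\eta_0,1]$. Then (3.4) equals $\kappa$ near $\mathcal K$, and
$$GS-MS=\widehat H(1-\psi^2)\widehat H^\top\zeta_0S+(1-\zeta)\widehat H\psi^2\widehat H^\top\zeta_0S. \tag{5.4}$$

We first consider the columns $j\le\eta_0N$. The change of variable $x=g(y)$ gives
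$$[\zeta_0\widehat H]_{ij}=\int_{-1/2}^{1/2}c_{N,\xi}(y_i)\,p_{j-1}\big(\cos\vartheta(y_i+\xi/N)\big)\,d\xi,$$
where the functions $c_{N,\xi}$ form a bounded family in $C_c^\infty(0,1)$. The function $p_{j-1}(\cos\vartheta)$ is a combination of the exponentials $e^{\mathrm in\vartheta}$, $|n|<j$, with coefficients polynomially bounded in $N$. Their local frequencies $|n|q/N$ are at most $\theta_1/4$.

By the Poisson formula and repeated integration by parts, the components of these columns at frequencies $|\theta|\ge\theta_1/2$ are $O(N^{-\infty})$. The matrix $S^*$ annihilates the other frequencies up to $O(N^{-\infty})$. Hence $(1-\psi^2)\widehat H^\top\zeta_0S\equiv0$. Since $\|V\widehat H\|\le1$, the first term of (5.4) is $\equiv0$ after multiplication by $V$.

For the second term, we write $\widehat H\psi^2\widehat H^\top=N^{-1}\Phi^*\Xi\Phi$. Here $\Xi$ multiplies $p_j$ by $N\|p_j\|^2\psi^2(\eta_{j+1})$ if $j<N$, and by $0$ otherwise. This sequence of multipliers has bounded variation, uniformly in $N$. Multiplication by $x$ is bounded and tridiagonal in the normalized basis, so $[x,\Xi]\equiv0$. By Lemma 3.1(c), $[\varphi(x),\Xi]\equiv0$ for every smooth $\varphi$.

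Choose $\varphi=1$ near $g(\operatorname{supp}\zeta_0)$ and $\varphi=0$ near $g(\operatorname{supp}(1-\zeta))$. Then
$$V(1-\zeta)\widehat H\psi^2\widehat H^\top\zeta_0=\big(N^{-1/2}\Phi(1-\zeta)V\big)^*\,[\Xi,\varphi]\,\big(N^{-1/2}\Phi\zeta_0\big).$$
The outer factors are bounded by (5.3) and Lemma 5.1(a), so this matrix is $\equiv0$.

We have proved that $S=V(G+1)S\equiv V(M+1)S\equiv VS(M+1)$, which gives the first relation. Applying it to $\bar s$ and taking adjoints gives the second, because $M\in\mathfrak A$. ∎

**Proposition 5.3.** *Assume (2.1) and (A). For $F\in C_c^\infty(\mathbb R)$ and $s\in C_c^\infty(\Omega)$,*
$$\operatorname{tr}\big(\operatorname{Op}(s)F(\widetilde H_N\widetilde H_N^\top)\big)=\frac N{2\pi}\iint sF(\kappa)+\frac{\log N}{2\pi^2}\sum_{t\in\mathcal T}s(t,\pi)\frac{\mathcal U_t(F)}{r_t+1}+O(1).$$

**Proof.** By (5.1), Lemma 5.2 and Lemma 3.1(c), we may replace $\widetilde H_N\widetilde H_N^\top$ by $M$. A partition of unity reduces the claim to symbols supported in a small neighborhood $\mathcal O$ of a point $z$. If $z\in\mathcal C_+\cap\mathcal C_-$, Proposition 4.3 applies.

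Otherwise, suppose that $z\notin\mathcal C_-$, the other case being symmetric. By Lemmas 3.2(c) and 3.3,
$$M\sim\operatorname{Op}(c_0)(1-P)+\operatorname{Op}(c_1)P$$
with real test symbols $c_0,c_1$. Lemma 3.1(c), applied with $Y=P$ and $Y=1-P$, gives
$$F(M)\sim\operatorname{Op}(F\circ c_0)(1-P)+\operatorname{Op}(F\circ c_1)P .$$
By Lemma 3.2(c), the trace is $\frac N{2\pi}\iint sF(\kappa)+O(1)$. ∎

**Remark 5.4.** Proposition 5.3 does not require (B). This local form of the law therefore holds for the unscaled matrices $H_N$ and all $\alpha,\beta>-1$.

**Proof of Theorem 2.1.** Choose $\delta>0$ such that $\widetilde F=0$ on $[0,\delta]$, and let $Q$ be given by Lemma 5.1(b). Since $Q^2\le Q\le\delta(G+1)$, we have $0\le QVQ\le\delta$. Hence $\widetilde F(QVQ)=0$.

Let $c\ge0$ be such that $F=0$ on $[c,\infty)$. By (2.3), there is $s\in C_c^\infty(\Omega)$ equal to $1$ both on $\{\kappa\le c\}$ and on the support of $\zeta\chi_0$. With $S=\operatorname{Op}(s)$, Lemma 3.2 gives $Q(1-S)\equiv1-S$, and Lemma 5.2 gives $[V,S]\equiv0$. Therefore
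$$QVQ(1-S)\equiv(1-S)V .$$
Lemma 3.1(c) now yields $(1-S)\widetilde F(V)\equiv\widetilde F(QVQ)(1-S)=0$. In view of (5.1),
$$\sum_{j=1}^NF(\sigma_j^2)=\operatorname{tr}\big(SF(\widetilde H_N\widetilde H_N^\top)\big)+O(1).$$
Finally, $sF(\kappa)=F(\kappa)$, and $s(t,\pi)=1$ whenever $\mathcal U_t(F)\ne0$. Proposition 5.3 gives (2.2). ∎

## 6. Further results

For classical histopolation on equispaced cells, all the constants are explicit. In this case, [2, Corollary 5.1] gives
$$\mu_0=\sqrt{1-\frac4{\pi^2}}-\frac2\pi\arcsin\sqrt{1-\frac4{\pi^2}}\simeq0.2105 .$$

**Corollary 6.1.** *Let $g(y)=2y-1$ and $\alpha=\beta=0$. For every fixed $\tau\in(0,\sqrt2\sin1)$,*
$$\#\{j:\sigma_j(H_N)\le\tau\}=\mu_0N+\frac{\log N}{2\pi^2}\log\frac{\tau^2(4-\tau^2)}{(2-\tau^2)^2}+o(\log N).$$
*If $x\ge0$ is fixed and $j_N=(1-\mu_0)N+x\log N+o(\log N)$, then*
$$\lim_{N\to\infty}\sigma_{j_N}(H_N)^2=2-\frac2{\sqrt{1+e^{-2\pi^2x}}}.$$
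*In particular, $\sigma_{\lfloor(1-\mu_0)N\rfloor}(H_N)\to\sqrt{2-\sqrt2}$.*

**Proof.** We have $q(y)=(y(1-y))^{-1/2}$ and $W=q^3/2$. The equation $q=\pi$ has two simple roots, both with $a_t=2$. The function $f$ is decreasing on $(0,\pi]$. Where $2\le q\le\pi$, the infimum of the positive values of $\kappa(y,\cdot)$ is therefore $Wf(q)=2\sin^2(q/2)$. Where $q>\pi$, we have $\kappa\ge Wf(\pi)>2$. Hence $\gamma^2=2\sin^21$.

The first formula is now Corollary 2.2. The second follows by solving $\Theta(\tau)=-x$, whose solution satisfies $\tau^2\le2-\sqrt2<\gamma^2$. ∎

**Remark 6.2.** Every odd order $r$ occurs. Start from the function $q$ of the uniform mesh, and modify it near the two roots of $q=\pi$ so that they acquire order $r$. This can be done while keeping $q$ strictly monotone there and preserving its integral on each side of each root. Then $g(y)=-\cos\int_0^yq$ satisfies (2.1) and (A). For $\alpha=\beta=0$ and $d=1$, we still have $a_t=2$ at both roots, so $\Theta$ is multiplied by $2/(r+1)$. The modification can be arbitrarily small in the uniform norm. Thus the second term is not continuous under $C^1$ perturbations of the mesh function.

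The singular values in the gap also give information on where the crossings are.

**Corollary 6.3.** *Under the assumptions of Theorem 2.1, the restriction of $\Theta$ to any open subinterval of $(0,\gamma)$ determines the set $\{a_t:t\in\mathcal T_1\}$. For $\alpha=\beta=0$ and $d=1$, it determines the set $\{|g(t)|:t\in\mathcal T_1\}$.*

**Proof.** As a function of $x=\tau^2$, the derivative of $2\pi^2\Theta$ is the rational function
$$\sum_{t\in\mathcal T_1}\frac1{r_t+1}\Big(\frac1x+\frac1{x-2a_t}-\frac2{x-a_t}\Big).$$
Its least positive pole is $\min a_t$, and the residue there gives the total weight of this value. We subtract the corresponding terms and repeat. For $\alpha=\beta=0$ and $d=1$, we have $a_t=16\pi^{-3}(1-g(t)^2)^{-3/2}$, which determines $|g(t)|$. ∎

## 7. Conclusions

Under (2.1), (A) and (B), we have obtained the second term of the singular value distribution of the Jacobi weighted histopolation matrices, with a bounded remainder for smooth test functions. The measure $\mu_0$ locates the sharp decay of the singular values. The points where the cell length crosses that of the cosine mesh determine its profile on the scale of $\log N$ indices, and crossings of higher order make the decay steeper.

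Three questions remain open. For the unscaled matrices with $\max(\alpha,\beta)\ge3/2$, which include the parameters used in the experiments of [2], we have proved only the local law of Proposition 5.3. Meshes with $g'=0$ at an endpoint are not covered, and we do not know whether such an endpoint adds a logarithmic term of its own. Finally, Corollary 2.2 concerns fixed thresholds, and its uniformity as $\tau$ tends to zero with $N$ has not been addressed here.

## References

[1] A. Guessab, F. Nudo, S. Serra-Capizzano, Spectral distribution of Jacobi weighted histopolation matrices via GLT theory, arXiv:2605.23501 (2026).

[2] A. Guessab, F. Nudo, S. Serra-Capizzano, Conditioning and singular value distribution of Jacobi weighted histopolation matrices, arXiv:2610.04383 (2026).

[3] C. Garoni, S. Serra-Capizzano, *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vol. I, Springer, 2017.

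[4] H. J. Landau, H. Widom, Eigenvalue distribution of time and frequency limiting, J. Math. Anal. Appl. 77 (1980) 469–481.

[5] H. Widom, On a class of integral operators with discontinuous symbol, in: *Toeplitz Centennial*, Oper. Theory Adv. Appl. 4, Birkhäuser, 1982, 477–500.

[6] A. V. Sobolev, Pseudo-differential operators with discontinuous symbols: Widom's conjecture, Mem. Amer. Math. Soc. 222 (2013).

[7] A. Deleporte, G. Lambert, Widom's conjecture: variance asymptotics and entropy bounds for counting statistics of free fermions, arXiv:2405.07796 (2024).

[8] P. Ma, D. Zheng, Widom asymptotics for spatial compressions of Schrödinger spectral projections, arXiv:2610.29076 (2026).

[9] R. Shah, J. Urschel, On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135 (2026).

[10] P.-Y. Wu, Numerical stability of extended-domain spectral collocation: floating-point regularization and an equilibrium law for the frame constants, arXiv:2610.13222 (2026).

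[11] J. Avron, R. Seiler, B. Simon, The index of a pair of projections, J. Funct. Anal. 120 (1994) 220–237.

[12] H. Widom, Hankel matrices, Trans. Amer. Math. Soc. 121 (1966) 1–35.

[13] A. Laptev, Yu. Safarov, Szegő type limit theorems, J. Funct. Anal. 138 (1996) 544–559.

[14] R. L. Frank, A. Pushnitski, The spectral density of a product of spectral projections, arXiv:1409.1206 (2014).

[15] M. Assal, S. Fujiié, K. Higuchi, Semiclassical resonance asymptotics for systems with degenerate crossings of classical trajectories, arXiv:2211.11651 (2022).

[16] H. Whitney, Differentiable even functions, Duke Math. J. 10 (1943) 159–160.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
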